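\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage,enumitem}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}
\usepackage[nameinlink,noabbrev,capitalize]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\LR}{LR}
\newcommand{\LRs}{\LR_{\mathrm{sym}}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{List replicability without breaking symmetry}
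\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The known polylogarithmic bounds for list replicability come from learners with arbitrary choices built into them, such as a random projection indexed by the concepts. We ask whether short lists remain possible for \emph{symmetric} learners, which commute with every automorphism of the class. We show that they do: every class of $M$ concepts on $N$ points has a symmetric learner with list size $O(\log^3(MN))$, at every accuracy. Symmetry nevertheless has a price. With polylogarithmic lists, the worst-case sample complexity of symmetric learners is essentially quadratic in $N$, and the lower bound holds for a class that otherwise needs only a constant number of examples. For partial classes, symmetry can also raise the optimal list size from at most $4$ to $\Omega(\log N/\log\log N)$.
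\end{abstract}

\section{Introduction}

A learning algorithm is replicable if independent experiments tend to produce the same hypothesis. In the formulation of~\cite{ILPS22}, the experimenters achieve this by sharing a random string. \emph{List replicability}~\cite{CMY23,DPVV23} does without the shared string, and asks only that the output lie, with high probability, in a short list of accurate hypotheses determined by the data distribution. The least list size attainable at every accuracy is denoted by $\LR(\cC)$.

For a class $\cC$ of $M$ concepts on $N$ points, the worst-case size of this quantity is now understood. Blondal, H.~Hatami, P.~Hatami, Lalov and Tretiak~\cite{BHHLT26a}, simplifying an argument of Zhang, gave a short proof that $\LR(\cC)=O(\log^2M\log N)$.\footnote{Throughout, $M,N\ge2$, $\log$ has base $2$, and implicit constants are absolute.} Zhang~\cite{Zha26} then proved the bound $O(\log M\log N)$ conjectured in~\cite{BHHLT26b}, together with a matching lower bound for $M=N$.

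The proof in~\cite{BHHLT26a} is almost canonical. Its Gibbs weights, their square roots, its empirical net and its reweighting step are all determined by the class. Arbitrary choices enter only in the dimension reduction, which fixes a Johnson--Lindenstrauss matrix with one column per concept. To obtain a common list, the experimenters must agree on this matrix and on which concept belongs to which column. In this sense they still share a random string. This suggests the following question.

\begin{quote}
\emph{Is a short list possible when the experimenters agree on the class, but not on the names of its points and concepts?}
\end{quote}

Call a learner \emph{symmetric} if it commutes with every permutation of the domain that preserves $\cC$. This is exactly the property that the question requires. A symmetric learner can be transported to any renamed copy of $\cC$, and the result does not depend on the isomorphism used. Conversely, if a procedure has one list that is valid under all namings, then running it after a uniformly random renaming gives a symmetric learner with that list. We write $\LRs(\cC)$ for the optimal list size of a symmetric learner (\Cref{def:sym}).

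It is easy to see that $\LRs(\cC)\le N+1$, but the natural attempts to do better fail. Conjugating a given learner by a random automorphism can multiply its list size by the order of the automorphism group. Nor can the random projection be replaced by an equivariant one: if the group is $2$-transitive on the concepts, then every equivariant linear map on $\R^M$ has rank at most $1$ or at least $M-1$. Even so, the answer to the question is yes.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $K$ such that every total or partial class $\cC$ of $M$ concepts on $N$ points satisfies
\[
\LRs(\cC)\le K\log M\log N\sqrt{\log N\log(MN)}.
\]
\end{theorem}

For $M\ge N$ the bound is $O((\log M\log N)^{3/2})$, which is at least as strong as the bound of~\cite{BHHLT26a} for unrestricted learners. It does not reach the sharp unrestricted bound of~\cite{Zha26}. For $M=N$, the worst case of $\LRs$ lies between $\Omega(\log^2N)$ and $O(\log^3N)$, and we do not determine its exact order.

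The proof has to resolve distances that are polynomially small in $N$, whereas~\cite{BHHLT26a} uses a net at a constant distance. Our second result shows that this is unavoidable, and identifies the exponent of $N$ in the resulting sample complexity.

\begin{theorem}[The price in examples]\label{thm:samples}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $0<\gamma,\eps,\delta<1$. Every total or partial class of $M$ concepts on $N$ points has a deterministic symmetric $(\eps,\delta)$-learner with list size $(\log(MN))^{O(1/\gamma)}$ that uses
\[
O\bigl(N^{2+\gamma}\eps^{-2}\log^5(MN)\log(M/\delta)\bigr)
\]
examples.
\item For every sufficiently large prime $N$, there is a total class of $N$ concepts on $N$ points for which every symmetric $(\frac14,\frac14)$-learner with list size $L$ needs at least $(N/(8\pi L))^2$ examples. The same class has an unrestricted $(\frac14,\frac14)$-learner with list size $O(\log N)$ that uses $O(1)$ examples.
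\end{enumerate}
\end{theorem}

One might hope to deduce \Cref{thm:main} from a general procedure that symmetrizes a learner at a bounded cost in list size. For partial classes there is no such procedure, even with unlimited examples.

\begin{theorem}[The price in list size]\label{thm:gap}
For every odd prime $p$, there is a partial class $\cC$ with $M=N=(4p+1)^{2p}$ such that
\[
\LR(\cC)\le4
\qquad\text{and}\qquad
\LRs(\cC)\ge p=\Omega\Bigl(\frac{\log N}{\log\log N}\Bigr).
\]
\end{theorem}

We do not know whether $\LRs$ is bounded by a function of $\LR$ on total classes.

To our knowledge, symmetric list learners have not been studied before, but several ingredients of the proofs have precedents. The map from distributions to Gibbs weights is taken from~\cite{BHHLT26a}. Our smoothing map is a regularized maximum-entropy estimate~\cite{DPS07} with a soft maximum as its penalty~\cite{Nes05}. Its closest relative in this area is Zhang's two-sided Gibbs construction~\cite{Zha26}, which reduces the size of a net at a fixed scale. The idea of iterating a smoothing map and counting covers one scale at a time comes from the dimension theory of attractors~\cite{Lad82,EMZ00}. Rounding at a random threshold is standard in replicable learning~\cite{ILPS22}. Finally, \Cref{thm:gap} is similar in spirit to examples in which a covering space has smaller Urysohn width than its base~\cite{ABG24}, and to the use of the $\Z_p$-index as an obstruction to markers in dynamics~\cite{TTY22}.

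\paragraph{AI methodology.}
The results and the text of this note were produced by an AI system, and have not yet been verified by a human.

\paragraph{Paper organization.}
\Cref{sec:prelims} contains the definitions, and \Cref{sec:overview} outlines the main argument. In \Cref{sec:net} we construct the smoothing map and show that iterating it produces a set with a small net at a very fine scale. \Cref{sec:main,sec:samples,sec:gap} prove the three theorems in order.

\subsection{Preliminaries}\label{sec:prelims}

Let $X$ be a set of $N$ points, and let $\cC\subseteq\{-1,0,1\}^X$ be a set of $M$ concepts, where the value $0$ means ``undefined''. The class is \emph{total} if this value never occurs, and \emph{partial} in general. A \emph{hypothesis} is any function $h\colon X\to\{-1,1\}$. For a distribution $\mu$ on $\Omega\coloneqq X\times\{-1,1\}$, the loss of a hypothesis or a concept is
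\[
\loss_\mu(h)\coloneqq\mu\{(x,y):h(x)\ne y\}.
\]
The distribution is \emph{realizable} if some concept has loss zero. The realizable distributions form a compact space $\Delta_\cC$ in the $\ell_1$ metric. We use the convention $\sign(0)=1$.

A possibly randomized algorithm $\cA$ that receives $n\ge1$ independent examples is an \emph{$(\eps,\delta)$-learner with list size $L$} if, for every $\mu\in\Delta_\cC$, some set of at most $L$ hypotheses of loss at most $\eps$ contains the output with probability at least $1-\delta$.

A permutation $g$ of $X$ acts on functions by $(gh)(x)=h(g^{-1}x)$, and on samples and distributions through $(x,y)\mapsto(gx,y)$. Let $\Aut(\cC)$ be the group of permutations with $g\cC=\cC$. The learner is \emph{symmetric} if $\cA(gs)$ and $g\cA(s)$ have the same distribution for every realizable sample $s$ and every $g\in\Aut(\cC)$. A map is \emph{equivariant} if it commutes with the action of this group.

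\paragraph{Symmetric covers.}
As in~\cite{BHHLT26a}, we define list size through closed covers.

\begin{definition}[Symmetric list replicability]\label{def:sym}
For $\eps>0$, let $\LRs(\cC,\eps)$ be the least $L$ for which there are closed, possibly empty, sets $R_h\subseteq\Delta_\cC$, one for each hypothesis $h$, such that
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item every $\mu\in\Delta_\cC$ lies in at least one and at most $L$ of the sets;
\item $\loss_\mu(h)\le\eps$ for all $\mu\in R_h$;
\item $gR_h=R_{gh}$ for all $g\in\Aut(\cC)$.
\end{enumerate}
Set $\LRs(\cC)\coloneqq\sup_{\eps>0}\LRs(\cC,\eps)$. Omitting \textup{(iii)} defines $\LR(\cC)$.
\end{definition}

The correspondence between covers and learners~\cite{CMY23} preserves symmetry. Given a symmetric $(\eps,\delta)$-learner with list size $L$ and $\delta<1/(L+1)$, let $R_h$ consist of the distributions under which $h$ has loss at most $\eps$ and is output with probability at least $(1-\delta)/L$. These sets satisfy (i)--(iii). Conversely, given a cover, output a uniformly random $h$ among those for which $R_h$ contains the empirical distribution. By compactness, every sufficiently small ball meets at most $L$ of the sets. With enough examples, this symmetric learner therefore has list size $L$ and error arbitrarily close to $\eps$.

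\paragraph{Mixtures of concepts.}
Let $\cP$ be the simplex of probability vectors on $\cC$. The group $\Aut(\cC)$ acts on it by permuting coordinates. For $q,q'\in\cP$, put
\[
h_q\coloneqq\sum_{c\in\cC}q_c\,c\in[-1,1]^X,
\qquad
H(q)\coloneqq-\sum_c q_c\ln q_c,
\qquad
D(q,q')\coloneqq\norm{\sqrt q-\sqrt{q'}}_2 .
\]
Square roots and products of vectors are taken coordinatewise. \emph{All diameters of subsets of $\cP$ refer to the Hellinger distance $D$.} We use two standard inequalities for probability vectors on a finite set, the second for vectors with positive entries:
\begin{equation}\label{eq:hellinger}
\norm{q-q'}_1\le2D(q,q'),
\qquad
4D(q,q')^2\le J(q,q')\coloneqq\ip{q-q',\ln q-\ln q'}.
\end{equation}
Both follow from Cauchy--Schwarz. For the second, apply
$\bigl(\int_a^b t^{-1/2}dt\bigr)^2\le\int_a^b dt\int_a^b t^{-1}dt$ in each coordinate.

\subsection{Overview of the proof}\label{sec:overview}

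Gibbs weights assign to each realizable $\mu$ a mixture $q$ for which $\sign(h_q-\theta)$ is accurate at every threshold $\theta\in[-\frac14,\frac14]$. A threshold is only a number, so choosing one breaks no symmetry. If we can fix $k$ thresholds so that, for each $q$, one of them stays away from all $N$ values of $h_q$, then we obtain a symmetric cover of multiplicity $k$. The pigeonhole principle gives $k=N+1$. We do better by first moving $q$ slightly.

\begin{itemize}
\item \textbf{Entropic smoothing.}
We replace $q$ by a mixture $S(q)$ that has high entropy and makes nearly the same predictions. It is the unique solution of a convex program, so $S$ is equivariant. It is also Lipschitz from the uniform distance between predictions to the Hellinger distance.

\item \textbf{A net at a fine scale.}
A Hellinger ball can be divided into few parts on which the predictions vary by much less than its radius. Hence $S$ maps a set of diameter $d$ into few sets of diameter $d/2$, where ``few'' does not grow as $d\to0$. After $T$ steps, the image of the whole simplex has a net at scale about $2^{-T}$, and the logarithm of its size is polynomial in $T$, $\log M$ and $\log N$. For an empirical net at that scale, the usual bound on this logarithm is exponential in $T$.

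\item \textbf{A few thresholds.}
A random threshold comes within about $2^{-T}$ of one of $N$ given values with probability $O(N2^{-T})$. Once $T$ exceeds $2\log N$ by a constant, a union bound over the net gives polylogarithmically many thresholds that serve all mixtures at once.
\end{itemize}

The net need not be symmetric, since it appears only in the union bound.

\section{A net at a polynomially small scale}\label{sec:net}

The goal of this section is \Cref{prop:iterate}, which moves all of $\cP$ equivariantly into a small number of very small sets while changing every prediction by at most $1/4$.

\subsection{Entropic smoothing}

Let $A$ be the $\Omega\times\cC$ matrix with entries $A_{(x,y),c}=y\,c(x)$. Then $(Aq)_{(x,y)}=y\,h_q(x)$, so
\begin{equation}\label{eq:prediction}
\max_{\omega\in\Omega}\,(A(q-q'))_\omega=\norm{A(q-q')}_\infty=\norm{h_q-h_{q'}}_\infty\le2D(q,q').
\end{equation}
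Fix parameters $\alpha,\beta\ge1$, and write $\kappa\coloneqq\sqrt{\alpha\beta}$. For $q\in\cP$, define $S(q)=S_{\alpha,\beta}(q)$ to be the minimizer over $s\in\cP$ of
\begin{equation}\label{eq:objective}
\frac1\beta\ln\Bigl(\frac1{2N}\sum_{\omega\in\Omega}e^{\beta(A(s-q))_\omega}\Bigr)-\frac{H(s)}{\alpha}.
\end{equation}
This function is strictly convex in $s$, so the minimizer is unique. It is unchanged when an automorphism is applied to both $s$ and $q$, so $S$ is equivariant.

\begin{lemma}\label{lem:drift}
For every $q\in\cP$,
\[
\norm{h_{S(q)}-h_q}_\infty\le\frac{H(S(q))-H(q)}{\alpha}+\frac{\ln(2N)}{\beta}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:prediction}, the first term of~\eqref{eq:objective} is at least $\norm{h_s-h_q}_\infty-\ln(2N)/\beta$. It vanishes at $s=q$. The claim follows by comparing the values of~\eqref{eq:objective} at $s=S(q)$ and $s=q$.
\end{proof}

The entropy term in this bound telescopes when $S$ is iterated. Thus only $\beta$, and not $\alpha$, will have to grow with the number of steps.

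The entropy has infinite inward derivative on the boundary of $\cP$, so $s=S(q)$ has positive entries. Define a probability vector $w=w(q)$ on $\Omega$ by the first formula below. The first-order condition for~\eqref{eq:objective} is then the second:
\begin{equation}\label{eq:gibbs-pair}
w_\omega\propto e^{\beta(A(s-q))_\omega},
\qquad
s_c\propto e^{-\alpha(A^{\mathsf T}w)_c}.
\end{equation}
For $v\in\R^\Omega$, write $\norm{v}_w\coloneqq\norm{\sqrt w\,v}_2$, and note that $\norm v_w\le\norm v_\infty$.

\begin{lemma}\label{lem:sensitivity}
Let $q,q'\in\cP$, and put $v=A(q-q')$, $w=w(q)$ and $w'=w(q')$. Then
\begin{equation}\label{eq:sensitivity}
D(S(q),S(q'))\le\frac\kappa8\bigl(\norm v_w+\norm v_{w'}\bigr)\le\frac\kappa4\norm v_\infty\le\frac\kappa2D(q,q'),
\end{equation}
and $D(w,w')\le\beta D(q,q')$.
\end{lemma}

\begin{proof}
Let $s=S(q)$ and $s'=S(q')$. The normalizing constants in~\eqref{eq:gibbs-pair} disappear when paired with a vector whose entries sum to zero. Hence
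\[
J(s,s')=-\alpha\ip{w-w',A(s-s')},
\qquad
J(w,w')=\beta\ip{w-w',A(s-s')-v}.
\]
Dividing by $\alpha$ and $\beta$ respectively and adding, we get
\[
\frac{J(s,s')}\alpha+\frac{J(w,w')}\beta=\ip{w'-w,v}.
\]
Put $t=D(w,w')$ and $E=\norm v_w+\norm v_{w'}$. Since $w'-w=(\sqrt{w'}-\sqrt w)(\sqrt{w'}+\sqrt w)$, the right side is at most $tE$. By~\eqref{eq:hellinger},
\[
0\le\frac{4D(s,s')^2}{\alpha}\le tE-\frac{4t^2}\beta\le\frac{\beta E^2}{16}.
\]
Therefore $D(s,s')\le\kappa E/8$ and $t\le\beta E/4$. Finally, $E\le2\norm v_\infty\le4D(q,q')$ by~\eqref{eq:prediction}.
\end{proof}

\subsection{Shrinking small sets}

We need two classical covering estimates.

\begin{lemma}\label{lem:covering}
Let $\eta>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\norm\cdot$ be a seminorm on $\R^\cC$, and let $G$ be a standard Gaussian vector. The Euclidean unit ball can be partitioned into $\exp(O((\E\norm G)^2/\eta^2))$ sets of $\norm\cdot$-diameter at most $\eta$.
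\item The set $\{Ab:b\ge0,\ \sum_cb_c\le1\}$ can be covered by $\exp(O(\log M\log N/\eta^2))$ balls of radius $\eta$ in $\ell_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the dual Sudakov inequality~\cite{PT86}, applied on the orthogonal complement of the kernel of the seminorm.

Part (b) is Maurey's sampling argument~\cite{Pis81}. One ball suffices if $\eta\ge1$, so assume $\eta<1$. The vector $Ab$ is the mean of a random vector that is either a column of $A$ or zero. By Hoeffding's inequality, the average of $m=O(\log N/\eta^2)$ independent copies is within $\eta$ of $Ab$ with positive probability. There are at most $(M+1)^m$ such averages.
\end{proof}

The next lemma is the main step. Its first part applies at every scale. Its second part saves a factor of $\log N$ once the set is so small that the weights $w(q)$ are nearly constant on it.

\begin{lemma}\label{lem:shrink}
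Let $Y\subseteq\cP$ have diameter at most $d$, where $d>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $\rho\ge1$, the set $S(Y)$ can be covered by
\[
\exp\bigl(O\bigl(\kappa^2\rho^2(1+d^2\log M)\log N\bigr)\bigr)
\]
sets of diameter at most $d/\rho$.
\item If $d\le1/(4\kappa\beta)$, then $S(Y)$ can be covered by $\exp(O(\kappa^2))$ sets of diameter at most $d/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $q_0\in Y$ and put $u=\sqrt{q_0}$. Write each $q\in Y$ as $(u+a)^2$, where $a=\sqrt q-u$ satisfies $\norm a_2\le d$. For $q,q'\in Y$,
\begin{equation}\label{eq:expand}
v\coloneqq A(q-q')=2B(a-a')+A(a^2-a'^2),
\qquad\text{where } Ba\coloneqq A(ua).
\end{equation}
Each coordinate of $BG$ is a centered Gaussian of variance at most $\norm u_2^2=1$. Consequently,
\begin{equation}\label{eq:gaussian}
\E\norm{BG}_\infty=O(\sqrt{\log N}),
\qquad
\E\norm{BG}_w\le1\quad\text{for every probability vector }w.
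\end{equation}

For (a), set $\eta=d/(\kappa\rho)$. By \Cref{lem:covering}(a), we can partition $Y$ into $\exp(O(d^2\log N/\eta^2))$ parts on which $\norm{B(a-a')}_\infty\le\eta$. The vector $a^2$ is nonnegative and its entries sum to at most $d^2$. By \Cref{lem:covering}(b), we can therefore also partition $Y$ into $\exp(O(d^4\log M\log N/\eta^2))$ parts on which $\norm{A(a^2-a'^2)}_\infty\le2\eta$. The common refinement has the stated number of parts. On each of them $\norm v_\infty\le4\eta$, so~\eqref{eq:sensitivity} gives $D(S(q),S(q'))\le\kappa\eta=d/\rho$.

For (b), set $\eta=d/(2\kappa)$ and $w_0=w(q_0)$. By \Cref{lem:covering}(a) and~\eqref{eq:gaussian}, we can partition $Y$ into $\exp(O(\kappa^2))$ parts on which $\norm{B(a-a')}_{w_0}\le\eta$. Let $q,q'$ lie in the same part, and let $w$ be either $w(q)$ or $w(q')$. We have $D(w,w_0)\le\beta d$ by \Cref{lem:sensitivity}, and $\norm v_\infty\le2d$. Using~\eqref{eq:expand},
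\[
\norm v_w\le\norm v_{w_0}+D(w,w_0)\norm v_\infty
\le(2\eta+2d^2)+2\beta d^2\le2\eta+4\beta d^2.
\]
The first inequality in~\eqref{eq:sensitivity} now gives
\[
D(S(q),S(q'))\le\frac{\kappa\eta}2+\kappa\beta d^2\le\frac d4+\frac d4.\qedhere
\]
\end{proof}

\subsection{Iteration}

We now compose smoothing maps. The first few steps must use the more expensive part of \Cref{lem:shrink}, so we give them smaller values of $\beta$.

\begin{proposition}\label{prop:iterate}
Let $T=\bigl\lceil2\sqrt{\log N\log(MN)}\bigr\rceil+10$. There is a continuous equivariant map $\Phi\colon\cP\to\cP$ such that
\begin{equation}\label{eq:near}
\norm{h_{\Phi(q)}-h_q}_\infty\le\frac14\qquad(q\in\cP),
\end{equation}
and $\Phi(\cP)$ can be covered by $Q$ sets of diameter at most $2^{1-T}$, where
\[
\log Q=O(T^2\log M\log N).
\]
\end{proposition}

\begin{proof}
For $1\le t\le T$, set
\[
\alpha=8\ln M,
\qquad
\beta_t=24\ln(2N)\min\{t^2,T\},
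\qquad
\kappa_t=\sqrt{\alpha\beta_t},
\qquad
S_t=S_{\alpha,\beta_t}.
\]
The map $\Phi=S_T\circ\dots\circ S_1$ is equivariant, and it is continuous by~\eqref{eq:sensitivity}. Sum \Cref{lem:drift} over the $T$ steps. The entropy terms telescope and $0\le H\le\ln M$, so
\[
\norm{h_{\Phi(q)}-h_q}_\infty
\le\frac{\ln M}{\alpha}+\frac1{24}\sum_{t=1}^T\Bigl(\frac1{t^2}+\frac1T\Bigr)
\le\frac18+\frac3{24}=\frac14.
\]

To construct the cover, start with the single set $\cP$, whose diameter is at most $2$. At step $t$, replace each current set $Y$, of diameter at most $d=2^{2-t}$, by a cover of $S_t(Y)$ by sets of diameter at most $d/2$. Since $\kappa_t\beta_t=O(\log^4(MN))$ for all $t\le T$, there is $t_0=O(\log\log(MN))$ such that $2^{2-t}\le1/(4\kappa_t\beta_t)$ whenever $t_0<t\le T$.

For the steps with $t\le t_0$, use \Cref{lem:shrink}(a) with $\rho=2$ and the bound $\kappa_t^2=O(t^2\log M\log N)$. Their total contribution to $\log Q$ is
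\[
O\Bigl(\log M\log^2N\sum_{t\le t_0}t^2(1+4^{-t}\log M)\Bigr)
=O\bigl(\log M\log^2N\,(t_0^3+\log M)\bigr).
\]
This is $O(T^2\log M\log N)$, because $t_0^3+\log M=O(\log(MN))$ and $\log N\log(MN)\le T^2$.

For the remaining steps, use \Cref{lem:shrink}(b). There are at most $T$ of them, and each contributes $O(\kappa_t^2)=O(T\log M\log N)$.
\end{proof}

\section{Proof of \texorpdfstring{\Cref{thm:main}}{the main theorem}}\label{sec:main}

Fix $\eps>0$ and set $\lambda=4\ln M/\eps$. Following~\cite{BHHLT26a}, assign to each $\mu\in\Delta_\cC$ the Gibbs weights
\[
q_c(\mu)\coloneqq\frac{e^{-\lambda\loss_\mu(c)}}{Z_\mu},
\qquad
Z_\mu\coloneqq\sum_{c\in\cC}e^{-\lambda\loss_\mu(c)}.
\]
The map $\mu\mapsto q(\mu)$ is continuous and equivariant. Realizability gives $Z_\mu\ge1$, so Jensen's inequality yields, as in~\cite[Lemma~2.1]{BHHLT26a},
\begin{equation}\label{eq:gibbs-loss}
\sum_cq_c(\mu)\loss_\mu(c)
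\le\frac1\lambda\ln\sum_cq_c(\mu)e^{\lambda\loss_\mu(c)}
=\frac1\lambda\ln\frac M{Z_\mu}\le\frac\eps4.
\end{equation}
Since \Cref{prop:iterate} concerns the entire simplex $\cP$, the list size will not depend on $\lambda$, and no separate amplification of the accuracy is needed.

\begin{lemma}\label{lem:thresholds}
Let $\Phi\colon\cP\to\cP$ satisfy~\eqref{eq:near}, and suppose that $\Phi(\cP)$ is covered by $Q$ sets of diameter at most $\eta/2$. Let $k$ be a positive integer with $Q(8N\eta)^k<1$, and put $f_\mu\coloneqq h_{\Phi(q(\mu))}$. Then there are $\theta_1,\dots,\theta_k\in[-\frac14,\frac14]$ such that, for every $\mu\in\Delta_\cC$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item some $j$ satisfies $|f_\mu(x)-\theta_j|\ge\eta$ for all $x\in X$;
\item every $j$ satisfies $\loss_\mu(\sign(f_\mu-\theta_j))\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a representative $s$ from each nonempty set of the cover, and draw the thresholds independently and uniformly from $[-\frac14,\frac14]$. For a fixed $s$, a given threshold is within $2\eta$ of some value of $h_s$ with probability at most $8N\eta$. The probability that, for some representative, this happens to all $k$ thresholds is at most $Q(8N\eta)^k<1$. Fix thresholds for which it does not. By~\eqref{eq:prediction}, every $f_\mu$ is uniformly within $\eta$ of $h_s$ for some representative $s$. This proves (a).

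For (b), suppose that $\sign(f_\mu(x)-\theta_j)\ne y$. Then $yf_\mu(x)\le y\theta_j\le\frac14$, and hence $y\,h_{q(\mu)}(x)\le\frac12$ by~\eqref{eq:near}. On the other hand,
\[
y\,h_{q(\mu)}(x)\ge1-2\sum_{c:\,c(x)\ne y}q_c(\mu),
\]
so the last sum is at least $\frac14$. Its expectation over $(x,y)\sim\mu$ is at most $\eps/4$ by~\eqref{eq:gibbs-loss}. Markov's inequality gives (b).
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
Take $T$, $\Phi$ and $Q$ from \Cref{prop:iterate}, and let $\eta=2^{2-T}$. Since $T\ge2\log N+10$, we have $8N\eta\le2^{-T/2}$. Thus \Cref{lem:thresholds} applies with
\[
k=\Bigl\lfloor\frac{2\log Q}{T}\Bigr\rfloor+1=O(T\log M\log N).
\]
For each hypothesis $h$, define the closed sets
\[
R_{h,j}\coloneqq\{\mu\in\Delta_\cC:h(x)(f_\mu(x)-\theta_j)\ge\eta\text{ for all }x\in X\},
\qquad
R_h\coloneqq\bigcup_{j=1}^kR_{h,j}.
\]
They cover $\Delta_\cC$ by \Cref{lem:thresholds}(a). If $\mu\in R_{h,j}$, then $h=\sign(f_\mu-\theta_j)$. Hence $\mu$ lies in at most $k$ of the sets $R_h$, and the corresponding hypotheses have loss at most $\eps$ by \Cref{lem:thresholds}(b). Finally, $f_{g\mu}=gf_\mu$ for every $g\in\Aut(\cC)$, so $gR_{h,j}=R_{gh,j}$.

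This shows that $\LRs(\cC,\eps)\le k$. The number $k$ does not depend on $\eps$, and $T=O(\sqrt{\log N\log(MN)})$, so the theorem follows.
\end{proof}

\section{Proof of \texorpdfstring{\Cref{thm:samples}}{the sample bounds}}\label{sec:samples}

\subsection{The upper bound}

Each smoothing step may amplify sampling error by a factor of order $\kappa$. To limit the total amplification, we take fewer steps and shrink more in each of them.

\begin{proof}[Proof of \Cref{thm:samples}\textup{(a)}]
Set
\[
\alpha=8\ln M,\qquad
\beta=8\ln(2N)\log(64N),\qquad
\rho=\kappa^{2/\gamma},\qquad
T=\Bigl\lceil\frac{\log(64N)}{\log\rho}\Bigr\rceil,
\]
and let $\Phi$ be the $T$-fold iterate of $S_{\alpha,\beta}$. Since $\rho\ge4$, we have $T\le\log(64N)$, so summing \Cref{lem:drift} gives~\eqref{eq:near}. Applying \Cref{lem:shrink}(a) at every step covers $\Phi(\cP)$ by $Q$ sets of diameter at most $2\rho^{-T}\le1/(32N)$, where
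\[
\log Q=O(T\kappa^2\rho^2\log M\log N)=(\log(MN))^{O(1/\gamma)}.
\]
Apply \Cref{lem:thresholds} with $\eta=1/(16N)$ and $k=\lfloor\log Q\rfloor+1$.

Given a realizable sample with empirical distribution $\widehat\mu$, the learner finds the first $j$ such that $\theta_j$ is at distance at least $\eta$ from all values of $f_{\widehat\mu}$, and outputs $\sign(f_{\widehat\mu}-\theta_j)$. This rule is deterministic and symmetric. If $\norm{f_{\widehat\mu}-f_\mu}_\infty<\eta$, then its output equals $\sign(f_\mu-\theta_j)$, which belongs to a list of $k$ hypotheses of loss at most $\eps$ determined by $\mu$.

It remains to bound the sample size. Let $\xi=\max_c|\loss_{\widehat\mu}(c)-\loss_\mu(c)|$, and write $q=q(\mu)$ and $\widehat q=q(\widehat\mu)$. By~\eqref{eq:hellinger},
\[
4D(q,\widehat q)^2\le J(q,\widehat q)\le\lambda\xi\norm{q-\widehat q}_1\le2\lambda\xi D(q,\widehat q),
\]
so $D(q,\widehat q)\le\lambda\xi/2$. Also $\rho^{T-1}\le64N$, so $\kappa^T\le\kappa(64N)^{\gamma/2}$. By~\eqref{eq:prediction} and~\eqref{eq:sensitivity},
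\[
\norm{f_{\widehat\mu}-f_\mu}_\infty\le2\kappa^TD(q,\widehat q)\le\lambda\kappa(64N)^{\gamma/2}\,\xi.
\]
With $n$ examples, Hoeffding's inequality gives $\xi\le\sqrt{\ln(2M/\delta)/(2n)}$ with probability at least $1-\delta$. Thus $n=O(\lambda^2\kappa^2N^{2+\gamma}\log(M/\delta))$ examples suffice, and $\lambda^2\kappa^2=O(\eps^{-2}\log^3M\log^2N)$.
\end{proof}

\subsection{The lower bound}

The hard class consists of the half-circles of a cycle. A symmetric learner must rotate its list when the distribution is rotated, so it has to detect very small rotations.

\begin{proof}[Proof of \Cref{thm:samples}\textup{(b)}]
Let $X=\Z_N$. For $j\in\Z_N$, put
\[
\varphi_j(x)=\sqrt{2/N}\,\cos\bigl(2\pi(x-j)/N\bigr),
\qquad
c_j=\sign(\varphi_j),
\]
and let $\cC=\{c_j:j\in\Z_N\}$. The vectors $\varphi_j$ have unit length, and $\ip{\varphi_0,\varphi_j}=\cos(2\pi j/N)$. Let $\mu_j$ give mass $\varphi_j(x)^2$ to the example $(x,c_j(x))$. The shift $g(x)=x+1$ is an automorphism of $\cC$, and $g^j\mu_0=\mu_j$.

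We have $\sqrt{\mu_j(x,y)}=\max\{y\varphi_j(x),0\}$. Hence, for $0\le j<N$,
\[
D(\mu_0,\mu_j)\le\norm{\varphi_0-\varphi_j}_2\le2\pi j/N.
\]
The squared Hellinger distance is subadditive over products. By~\eqref{eq:hellinger}, samples of size $n$ from $\mu_0$ and $\mu_j$ are therefore at total variation distance at most $2\pi j\sqrt n/N$.

Consider a symmetric $(\frac14,\frac14)$-learner with list size $L$ and $n$ examples. We may assume $2L\le N$, since otherwise the claimed bound is less than $1$. Let $\Lambda$ be its list for $\mu_0$. By symmetry, the output under $\mu_j$ lies in $g^j\Lambda$ with probability at least $\frac34$. Consequently,
\begin{equation}\label{eq:rotated-list}
\Pr_{\mu_0}[\text{the output lies in }g^j\Lambda]\ge\frac34-\frac{2\pi j\sqrt n}{N}.
\end{equation}
As $N\to\infty$, the probability of each label under $\mu_0$ tends to $\frac12$. For large $N$, the list $\Lambda$ thus contains no constant hypothesis. Since $N$ is prime, each member of $\Lambda$ has $N$ distinct shifts, so any hypothesis lies in $g^j\Lambda$ for at most $L$ values of $j\in\Z_N$. Summing~\eqref{eq:rotated-list} over $0\le j<2L$ gives
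\[
L\ge\frac{3L}2-\frac{4\pi L^2\sqrt n}{N},
\]
that is, $\sqrt n\ge N/(8\pi L)$.

For the unrestricted learner, identify $\Z_N$ with $\{0,\dots,N-1\}$. Output $c_0$ if it is consistent with the sample. Otherwise, output the consistent $c_j$ whose index is divisible by the largest power of $2$. Arcs have VC dimension at most $3$, so $O(1)$ examples guarantee loss at most $\frac14$ with probability at least $\frac34$.

To bound the list, let $c_m$ realize the distribution. The set on which $c_j$ differs from $c_m$ grows as $j$ moves away from $m$, in either direction, for up to $(N-1)/2$ steps. So the consistent indices form a cyclic interval containing $m$. If this interval omits $0$, then for some $i\le\log N$ the chosen index is its only multiple of $2^i$. It therefore equals $m$ rounded up or down to a multiple of $2^i$. There are $O(\log N)$ possible outputs, and those of loss at most $\frac14$ form the list.
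\end{proof}

\section{Proof of \texorpdfstring{\Cref{thm:gap}}{the separation}}\label{sec:gap}

The class below has $p$ interchangeable coordinates, any one of which determines the label. An unrestricted learner simply picks one. We show that a symmetric learner with a short list would contradict the following theorem of Borsuk--Ulam type.

\begin{theorem}[\cite{CL76}; see also~\cite{BLZ15}]\label{thm:configuration}
Let $p$ be an odd prime, and let $\Z_p$ act by cyclic shifts of the indices on
\[
F=\{z\in(\R^2)^p:z_i\ne z_j\text{ for }i\ne j\}
\qquad\text{and}\qquad
\Sigma=\Bigl\{v\in\R^p:\sum_iv_i=0,\ \norm v_2=1\Bigr\}\cong S^{p-2}.
\]
There is no continuous $\Z_p$-equivariant map from $F$ to $\Sigma$.
\end{theorem}

\begin{proof}[Proof of \Cref{thm:gap}]
Let $\Gamma=\{-2p,\dots,2p\}^2$ and $X=\Gamma^p$, with coordinates indexed by $\Z_p$. For $a\in X$, define
\[
c_a(x)=
\begin{cases}
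\phantom{-}1&\text{if }\norm{x_i-a_i}_\infty\le1\text{ for every }i,\\
-1&\text{if }\norm{x_i-a_i}_\infty\ge2\text{ for every }i,\\
\phantom{-}0&\text{otherwise}.
\end{cases}
\]
These concepts are distinct, so $\cC=\{c_a:a\in X\}$ has $M=N=(4p+1)^{2p}$. The shift $(gx)_i=x_{i-1}$ is an automorphism of $\cC$.

\paragraph{Unrestricted learners.}
The concept $c_a$ extends to the total concept
\[
x\longmapsto\sign\bigl(3-\norm{x_0-a_0}_2^2\bigr)
=\sign\bigl\langle(1,\,x_0,\,\norm{x_0}_2^2),\ (3-\norm{a_0}_2^2,\,2a_0,\,-1)\bigr\rangle,
\]
and this inner product in $\R^4$ is never zero. The extensions thus form a total class of sign-rank at most $4$. The list replicability number of a finite total class is at most its sign-rank~\cite{BHHLT26c}. Restricting the resulting covers to $\Delta_\cC$ gives $\LR(\cC)\le4$.

\paragraph{A family of realizable distributions.}
For $z\in F$, let $\sigma(z)=\min_{i\ne j}\norm{z_i-z_j}_\infty$. Let $\tau\colon\R^2\to[-1,1]^2$ truncate each coordinate to $[-1,1]$, and define $b=b(z)\in([-2p,2p]^2)^p$ by
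\[
b_i=2\sum_{j\in\Z_p}\tau\Bigl(\frac{z_i-z_j}{\sigma(z)}\Bigr).
\]
We claim that $\norm{b_i-b_l}_\infty\ge4$ for $i\ne l$. After exchanging $i$ and $l$ if necessary, $z_i$ exceeds $z_l$ by at least $\sigma(z)$ in some coordinate. In that coordinate, every $j$ contributes a nonnegative amount to $b_i-b_l$, and the terms $j=i$ and $j=l$ contribute $2$ each.

Round each of the $2p$ real coordinates of $b$ independently to its floor or ceiling, preserving its expectation, and let $x\in X$ be the resulting random point. Let $\mu_z$ be the distribution that outputs $(x,1)$ or $(gx,-1)$, with probability $\frac12$ each. It is realized by $c_a$ for $a=\lfloor b\rfloor$, since for every $i$ we have $\norm{x_i-a_i}_\infty\le1$ and $\norm{x_{i-1}-a_i}_\infty\ge4-2=2$. The map $z\mapsto\mu_z$ is continuous and commutes with the shift. Moreover,
\begin{equation}\label{eq:half}
gh=h\quad\Longrightarrow\quad\loss_{\mu_z}(h)=\frac12,
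\end{equation}
because such a hypothesis errs on exactly one of $(x,1)$ and $(gx,-1)$.

\paragraph{Symmetric learners.}
Fix $\eps<\frac12$, and suppose that $\{R_h\}$ is a cover as in \Cref{def:sym} with $L<p$. By compactness, there is $0<r<\frac12-\eps$ such that every point of $\Delta_\cC$ is at distance less than $r$ from at most $L$ of the sets. For $z\in F$, define a probability vector $\psi(z)$ on hypotheses by
\[
\psi_h(z)\propto\max\{r-\dist(\mu_z,R_h),0\},
\]
giving weight zero to empty sets. The map $\psi$ is continuous and $\Z_p$-equivariant. The support of $\psi(z)$ consists of at most $L$ hypotheses. Each has loss less than $\eps+r<\frac12$ under $\mu_z$, so by~\eqref{eq:half} none is fixed by $g$.

Thus $\psi$ maps $F$ into the simplicial complex $\mathcal K$ whose faces are the sets of at most $L$ hypotheses not fixed by $g$. The action of $\Z_p$ on $\mathcal K$ is free, since the support of a fixed point would contain an orbit of size $p>L$. Also $\dim\mathcal K\le p-2$, and the sphere $\Sigma$ is $(p-3)$-connected. An equivariant map $\mathcal K\to\Sigma$ can therefore be built by extending over one orbit of faces at a time, in order of dimension. Composing it with $\psi$ contradicts \Cref{thm:configuration}. Hence $\LRs(\cC,\eps)\ge p$ for every $\eps<\frac12$.
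\end{proof}

\end{document}
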